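# Zeros of the loop series polynomial and a Lee–Yang theorem for complex interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loop series of the Bethe approximation, taken with uniform weights, is a graph polynomial $\theta_G(\beta,\xi)$ introduced by Watanabe and Fukumizu. It is an Ising partition function in which $\xi$ moves the field and the coupling together, so the Lee–Yang theorem does not locate its zeros.

In this paper we determine the closure of its zeros in $\xi$, over all graphs, for every real $\beta>-1$. For $\beta\ge1$ it is the unit circle. For $0<\beta<1$ the zeros are dense outside an explicit zero-free region.

The main tool is a criterion for binary pairwise models with complex weights, which has to be checked only on one bridge and one loop. It shows that the Ising partition function of any graph is nonzero when $\operatorname{Re}h>0$ and $|\sin(2\operatorname{Im}J)|\le\sinh(2\operatorname{Re}h)\sinh(2\operatorname{Re}J)$, and this bound is sharp. It also gives optimal zero-free polydiscs for graphs of bounded degree, with the theorems of Lee–Yang and Shearer as special cases.

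## 1 Introduction

The partition function of a binary Markov random field is a polynomial in the weights of its nodes and edges. Its complex zeros govern phase transitions, and a region free of zeros for all graphs is the usual starting point for deterministic approximation.

Chertkov and Chernyak [6] expanded the ratio of the partition function to its Bethe approximation as a finite sum over generalized loops. Watanabe and Fukumizu [18] gave all edges a common weight $\beta$ and all nodes a common weight $\xi$, and obtained a polynomial $\theta_G(\beta,\xi)$ with a contraction-deletion relation. In [19] they studied its zeros in $\beta$ at the point $\xi=\sqrt{-1}$. The polynomial is invariant under $\xi\mapsto\xi^{-1}$, and at $\beta=1$ its zeros in $\xi$ are roots of unity. It is therefore natural to ask whether $\theta_G$ has a circle theorem, and where the zeros lie when it does not. This question seems not to have been considered.

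The difficulty is that the interaction is complex when $\xi$ is. The classical sharp results concern real interactions. They are the theorem of Lee and Yang [11] for ferromagnets, and the bound of Shearer [16] for the hard-core model, developed by Scott and Sokal [14]. Further regions for real interactions are found in [9, 12]. For complex interactions, the results of [3, 4] restrict the total interaction at a node. Shao and Sun [15] obtain neighborhoods of real parameters whose size depends on the maximum degree. Feng, Guo and Yang [7] obtain a neighborhood independent of the degree, for a subgraph model with real fields that is close in form to $\theta_G$. These results do not identify the boundary of the zero-free region.

In this paper we first prove that zero-freeness on a certain union of polydiscs passes from the two connected graphs with one edge to all graphs (Theorem 1). This gives a sharp Lee–Yang theorem at complex temperature, with no bound on the degrees or on the strength of the couplings (Theorem 2). It also shows that, under one inequality on the edge weight, trees determine the largest zero-free polydisc for each maximum degree (Theorem 3). We then return to $\theta_G$ and find the closure of its zeros for all $\beta>-1$ (Theorem 4).

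## 2 Partition functions and the polynomial $\theta_G$

In this section we fix the notation and write $\theta_G$ as a partition function.

### 2.1 Pairwise models with complex weights

A graph $G=(V,E)$ is finite and may have loops and multiple edges. The degree of a node $v$ is $d_v$, where a loop counts twice. An *edge weight* is a complex polynomial
$$a(x,y)=a_{00}+a_{10}x+a_{01}y+a_{11}xy .$$
Order the two ends of each edge $e=vw$ and give it a weight $a^e$. The partition function with activities $\lambda\in\mathbb C^V$ is
$$Z_G(\lambda)=\sum_{\sigma\in\{0,1\}^V}\ \prod_{e=vw\in E}a^e_{\sigma_v\sigma_w}\prod_{v\in V}\lambda_v^{\sigma_v}.$$
We write $Z_G(a;\lambda)$ if all edges have the weight $a$. For $s\neq0$,
$$Z_G(a;\lambda)=Z_G\big(a(sx,sy);\,(s^{-d_v}\lambda_v)_{v}\big).\tag{1}$$
The *Schur product* $P*a$ of two edge weights is obtained by multiplying corresponding coefficients.

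### 2.2 The polynomial $\theta_G$

Let $f_0=1$, $f_1=0$ and $f_{n+1}(x)=xf_n(x)+f_{n-1}(x)$. Following [18], put
$$\theta_G(\beta,\xi)=\sum_{s\subset E}\beta^{|s|}\prod_{v\in V}f_{d_v(s)}(\xi-\xi^{-1}),$$
where $d_v(s)$ is the degree of $v$ in $s$. Deleting a node of degree at most one does not change $\theta_G$.

We use the variable $z=\xi^2$. Since $f_n(-x)=(-1)^nf_n(x)$, the function $\theta_G$ is a polynomial in $\beta$ and $z+z^{-1}$. The basic identity ([18, Theorem 1], and [19, Lemma 2] for multigraphs) states that
$$(1+z)^{|V|}\,\theta_G=Z_G(a;z,\dots,z),\tag{2}$$
where
$$a_{00}=1+\beta z,\qquad a_{10}=a_{01}=1-\beta,\qquad a_{11}=1+\beta/z.\tag{3}$$

## 3 Derivation of the zero-free criterion

In this section we prove the criterion and apply it to the Ising model. For $0<r\le1$ and any number of variables, define
$$\mathcal D_r=\{\lambda:\ |\lambda_v|<1\text{ for all }v,\ \text{ and }|\lambda_v|\le r\text{ for all but at most one }v\}.$$

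### 3.1 Polynomials in two variables

First we recall a description of the edge weights with no zero in the unit bidisc. It is one of the characterizations of the tetrablock by Abouhajar, White and Young [1]. We include a proof.

**Lemma 1.** *Let $S=1+bx+cy+\delta xy$.*

(i) *If $S$ has no zero in the closed unit bidisc, then $|\delta|<1$, and there are $p,q\in\mathbb C$ with*
$$b=p+\delta\bar q,\qquad c=q+\delta\bar p,\qquad |p|+|q|<1 .$$

(ii) *If $S$ has no zero in the open unit bidisc, then $|\delta|\le1$ and*
$$|(1-\bar\delta)b+(1-\delta)\bar c|\le1-|\delta|^2 .$$

*Proof.* (i) The polynomial $S(x,x)$ has no zero in the closed unit disc, so $|\delta|<1$. The two equations are solved by
$$p=\frac{b-\delta\bar c}{1-|\delta|^2},\qquad q=\frac{c-\delta\bar b}{1-|\delta|^2}.$$
Put $L=1+px+qy$. On the torus $|x|=|y|=1$ we have $S=L+\delta xy\bar L$. Hence $L\ne0$ and $|S-L|<|L|$ there.

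Fix $(x,y)$ on the torus. By Rouché's theorem, $L(\zeta x,\zeta y)$ has as many zeros in $|\zeta|\le1$ as $S(\zeta x,\zeta y)$, that is, none. Thus $|px+qy|<1$ on the whole torus, which means $|p|+|q|<1$.

(ii) In the situation of (i), substitution gives
$$(1-\bar\delta)b+(1-\delta)\bar c=(1-|\delta|^2)(p+\bar q).$$
Apply this to $S(tx,ty)$ and let $t\uparrow1$. ∎

Secondly we prove the lemma on which the paper rests. For $r=1$ it is the classical statement behind Asano's proof of the Lee–Yang theorem [2, 10].

**Lemma 2.** *If edge weights $P$ and $a$ have no zero in $\mathcal D_r$, and $|a_{11}|\le|a_{00}|$, then $P*a$ has no zero in $\mathcal D_r$.*

*Proof.* Both constant terms are nonzero, so we may assume $a_{00}=1$ and $P=1+Bx+Cy+Dxy$. Fix $(x_0,y_0)\in\mathcal D_r$ and write
$$a(x_0x,y_0y)=1+bx+cy+\delta xy .$$
This polynomial has no zero in the closed unit bidisc. Take $p,q$ from Lemma 1(i), and note that $|\delta|\le|x_0y_0|<r$.

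The polynomials $P(x,ry)$, $P(x,\delta y)$ and $P(\delta y,x)$ have no zero in the open unit bidisc, so Lemma 1(ii) applies to each. The first gives $r|D|\le1$, and hence
$$\eta:=1-|\delta D|^2>0.$$
With $\tau=1-\overline{\delta D}$, the other two give
$$|\tau B+\overline{\tau\delta C}|\le\eta,\qquad|\tau C+\overline{\tau\delta B}|\le\eta .$$
Now $(P*a)(x_0,y_0)=1+\delta D+bB+cC$ and $\operatorname{Re}\,\tau(1+\delta D)=\eta$. Substituting for $b$ and $c$, we obtain
$$\begin{aligned}\operatorname{Re}\big[\tau\,(P*a)(x_0,y_0)\big]
&=\eta+\operatorname{Re}\big[p(\tau B+\overline{\tau\delta C})+q(\tau C+\overline{\tau\delta B})\big]\\
&\ge\eta\,(1-|p|-|q|)>0 .\qquad∎\end{aligned}$$

### 3.2 Bridges and loops

**Definition 1.** An edge weight $a$ is *$r$-admissible* if

- (B) $a(x,y)\ne0$ for all $(x,y)\in\mathcal D_r$, and
- (L) $|a_{11}|\le|a_{00}|$.

**Theorem 1.** *If every edge weight of $G$ is $r$-admissible, then $Z_G$ has no zero in $\mathcal D_r$.*

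We explain the statement before proving it. Condition (B) is the conclusion for a single bridge. Given (B), condition (L) is the conclusion for a single loop, whose partition function is $a_{00}+a_{11}\lambda$. So a family of weights is zero-free on $\mathcal D_r$ for all graphs if and only if it is so for these two graphs.

The usual way to pass from trees to graphs is Weitz's tree of self-avoiding walks [20]. It requires control of nodes pinned to either spin, and pinning to spin $1$ corresponds to an infinite activity. The proof below pins no node.

*Proof of Theorem 1.* We use induction on $|V|+|E|$, starting from the empty graph, where $Z_G=1$. Let $\lambda\in\mathcal D_r$. Choose a node $v$ such that all other activities have modulus at most $r$.

If $v$ is isolated, then $Z_G=(1+\lambda_v)Z_{G-v}\neq0$.

If $v$ carries a loop $e$, then $Z_G(\lambda)=a^e_{00}Z_{G\setminus e}(\lambda')$, where $\lambda'$ is obtained by multiplying $\lambda_v$ by $a^e_{11}/a^e_{00}$. By (L) we have $\lambda'\in\mathcal D_r$, so this is nonzero.

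Otherwise an edge $e$ joins $v$ to another node. Regard $Z_{G\setminus e}$ as a polynomial $P$ in the activities of the two ends of $e$, keeping the others fixed. The fixed activities have modulus at most $r$, so $P$ has no zero in $\mathcal D_r$ by induction. As a polynomial in the same two variables, $Z_G$ equals $P*a^e$. Lemma 2 completes the proof. ∎

### 3.3 The Ising model at complex temperature

To produce zeros we use the following standard fact, a simple form of the theorem of Beraha, Kahane and Weiss [5, 17].

**Lemma 3.** *Let $R$ and $g$ be holomorphic near $z_0$, with $R$ nonconstant, $|R(z_0)|=1$ and $g(z_0)\ne0$. Then every neighborhood of $z_0$ contains a solution of $R^n=g$ for some $n\ge1$.*

*Proof.* Write $R=e^L$ and $g=e^K$ near $z_0$. Choose integers $k_n$ with $2\pi ik_n/n\to L(z_0)$. The functions $L-(K+2\pi ik_n)/n$ converge locally uniformly to $L-L(z_0)$, which has an isolated zero at $z_0$. Apply Hurwitz's theorem. ∎

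For complex couplings $J_e$ and fields $h_v$, let
$$Z^{\mathrm{Ising}}=\sum_{x\in\{\pm1\}^V}\exp\Big(\sum_{e=vw}J_ex_vx_w+\sum_vh_vx_v\Big).$$

**Theorem 2.** *Let $h>0$. On every graph, $Z^{\mathrm{Ising}}\ne0$ if $\operatorname{Re}h_v\ge h$ for all $v$ and*
$$|\sin(2\operatorname{Im}J_e)|\le\sinh(2h)\,\sinh(2\operatorname{Re}J_e)\quad\text{for all }e.\tag{4}$$
*Conversely, if $\operatorname{Re}J>0$ and $J$ violates (4), then $Z^{\mathrm{Ising}}=0$ for some star with all couplings equal to $J$ and a uniform field of real part greater than $h$.*

*Proof.* Up to a nonzero factor, $Z^{\mathrm{Ising}}$ is $Z_G$ with activities $e^{-2h_v}$ and edge weights
$$a(x,y)=(1+by)+x(b+y),\qquad b=e^{-2J_e}.$$
Condition (L) holds with equality. Put $r=e^{-2h}$. In both parts of the theorem $|b|\le1$, so $1+by\neq0$ for $|y|\le r$. We have
$$|1+by|^2-|b+y|^2=(1-|b|^2)(1-|y|^2)-4\operatorname{Im}b\,\operatorname{Im}y .$$
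The minimum of this expression over $|y|\le r$ is
$$(1-|b|^2)(1-r^2)-4r|\operatorname{Im}b|=4r|b|\big(\sinh(2h)\sinh(2\operatorname{Re}J_e)-|\sin(2\operatorname{Im}J_e)|\big).$$
Since $a$ is symmetric, (4) implies (B), and Theorem 1 applies.

For the converse, let $m(y)=(b+y)/(1+by)$. Then $|m(0)|<1$, while $|m|>1$ somewhere in $|y|\le r$. Hence $|m(y_0)|=1$ for some $y_0$ with $0<|y_0|<r$. The star with $n$ leaves and uniform activity $y$ has partition function $(1+by)^n(1+y\,m(y)^n)$. Lemma 3 gives zeros arbitrarily near $y_0$. ∎

The theorem yields a zero-free sector of complex temperatures that is common to all ferromagnets. It also bounds the speed at which Lee–Yang zeros move with the temperature.

**Corollary 1.** *Let $J_e=tK_e$ with real $K_e\ge0$.*

(i) *If $\operatorname{Re}h_v\ge h>0$ for all $v$, then $Z^{\mathrm{Ising}}\neq0$ in the sector $|\operatorname{Im}t|\le\sinh(2h)\operatorname{Re}t$. The constant $\sinh(2h)$ is best possible.*

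(ii) *If the uniform field $i\phi(t)$ is a simple zero of $Z^{\mathrm{Ising}}$ at a real $t>0$, then $|t\,\phi'(t)|\le\frac12$.*

*Proof.* (i) Use $|\sin u|\le|u|$, and $\sinh u\ge u$ for $u\ge0$. If $t$ lies outside the sector and $\operatorname{Re}t>0$, then $tK$ violates (4) for small $K>0$.

(ii) The zero continues holomorphically in $t$, and $\phi$ is real for real $t$ by the Lee–Yang theorem. At $te^{i\varepsilon}$ the zero therefore has real part $-\varepsilon t\phi'(t)+O(\varepsilon^2)$. By (i) and the symmetry $x\mapsto-x$, this has modulus at most $\frac12\operatorname{arsinh}|\tan\varepsilon|$. Let $\varepsilon\to0$. ∎

## 4 Optimal polydiscs for graphs of bounded degree

In this section all edges have the symmetric weight $a=1+b(x+y)+cxy$, with $b,c\in\mathbb C$. For $t\ge0$ with $t|b|<1$, put
$$M(t)=\max_{|y|\le t}\left|\frac{b+cy}{1+by}\right|=\frac{|b-c\bar bt^2|+t\,|c-b^2|}{1-|b|^2t^2},\qquad N(t)=\max\{1,\ |c|^{1/2},\ M(t)\}.$$

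**Definition 2.** Call $t\ge0$ *feasible* if $t|b|<1$ and $tN(t)<1$. For an integer $\Delta\ge2$, let
$$\Lambda_\Delta=\sup_{t\text{ feasible}}\ \frac{t}{N(t)^{\Delta-1}} .$$

**Theorem 3.**

(i) *If $G$ has maximum degree at most $\Delta$ and $|\lambda_v|<\Lambda_\Delta$ for all $v$, then $Z_G(a;\lambda)\ne0$.*

(ii) *Let $|c|\le1$ and $\ell>\Lambda_\Delta$. Then some tree of maximum degree at most $\Delta$ has a zero with all $|\lambda_v|\le\ell$. If $\Delta$ is odd, the same holds for every $c$, provided that loops may be attached to the tree.*

*Proof.* (i) Choose a feasible $t>0$ such that $|\lambda_v|\le t/N^{\Delta-1}$ for all $v$, where $N=N(t)$. Put $r=tN<1$. The weight $a(x/N,y/N)$ satisfies (L) because $N^2\ge|c|$. It satisfies (B) because $t|b|<1$ and $N\ge M(t)$. Since $N^{d_v}|\lambda_v|\le r$, the assertion follows from (1) and Theorem 1.

(ii) Let $\mathcal T$ be the class of trees of maximum degree at most $\Delta$, with loops allowed if $|c|>1$. Suppose that no member has a zero with all $|\lambda_v|\le\ell$. We show that $\ell\le\Lambda_\Delta$.

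Take a member with such activities and a root of degree at most $\Delta-1$. Split its partition function as $Z^0+Z^1$ according to the spin of the root. Setting the activity of the root to zero shows that $Z^0\ne0$. Let $Y$ be the set of all ratios $Z^1/Z^0$ obtained in this way. By rescaling the activity of the root, we see that $Y$ is a disc about the origin, of some radius $t^*\ge\ell$. As $-1\notin Y$, we have $t^*\le1$.

Let $0<t<t^*$. Joining two roots by an edge shows that $a(x,y)\ne0$ for $|x|,|y|\le t$. This gives $t|b|<1$ and $tM(t)<1$, and Lemma 1(i) gives $t^2|c|<1$. Thus $t$ is feasible.

Now take a new root with activity $\ell$. Alone, it has ratio $\ell$. Joined to $\Delta-1$ suitable rooted members of $\mathcal T$, it has a ratio of modulus $\ell M(t)^{\Delta-1}$. If $|c|>1$, then $\Delta$ is odd, and attaching $(\Delta-1)/2$ loops instead gives modulus $\ell|c|^{(\Delta-1)/2}$.

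Hence $\ell N(t)^{\Delta-1}\le t^*$, and so $\ell\le(t^*/t)\Lambda_\Delta$. Let $t\uparrow t^*$. ∎

**Example 1.** For $c=1$ and $-1\le b\le1$ we have $N(t)=1$ for $t<1$. Thus $\Lambda_\Delta=1$, which is the Lee–Yang theorem. For $b=1$ and $c=0$ we have $N(t)=1/(1-t)$. Thus $\Lambda_\Delta=(\Delta-1)^{\Delta-1}/\Delta^\Delta$, which is Shearer's bound.

Trees need not be extremal when $|c|>1$. For $b=0$, a connected graph has $Z_G=1+c^{|E|}\prod_v\lambda_v$. The optimal radius is then $|c|^{-1}$ for trees and $|c|^{-\Delta/2}$ for all graphs. We do not claim that $\Lambda_\Delta$ is optimal when $|c|>1$ and $\Delta$ is even.

## 5 Zeros of $\theta_G$

In the rest of the paper we answer the question of the introduction. For real $\beta$, let $\mathcal Z_\beta$ be the closure in $\mathbb C\setminus\{0\}$ of the set of $z=\xi^2$ such that $\theta_G(\beta,\xi)=0$ for some graph $G$. The set $\mathcal Z_0$ is empty. For $z=\rho e^{i\varphi}$, put
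$$F_\beta(z)=2\cos\varphi+\beta(\rho+\rho^{-1}).$$

**Theorem 4.**

(a) *If $\beta\ge1$, then $\mathcal Z_\beta=\{|z|=1\}$.*

(b) *If $0<\beta<1$, then $\mathcal Z_\beta=\{|z|=1\}\cup\{F_\beta\ge0\}$. Moreover, no $\theta_G$ vanishes at a point with $|z|\ne1$ and $F_\beta(z)\le0$.*

(c) *If $-1<\beta<0$, then $\mathcal Z_\beta=\mathbb C\setminus\{0\}$.*

In case (b), the zero-free region consists of two lunes, one on each side of the arc $\cos\varphi<-\beta$ of the unit circle. As $\beta\downarrow0$ they exhaust the open left half-plane off the circle. As $\beta\uparrow1$ they shrink to the point $z=-1$, so that the zeros fill the plane just before they collapse onto the circle. We do not treat $\beta\le-1$.

The function $F_\beta$ expresses condition (L) for the weight (3), since
$$|1+\beta/z|^2-|1+\beta z|^2=\beta(\rho^{-1}-\rho)F_\beta(z).\tag{5}$$

**Example 2.** Two triangles joined by an edge give
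$$\theta_G=(1+\beta^3)^2+\beta^7(z+z^{-1}-2).$$
For $\beta>0$, the zeros lie on the unit circle exactly when $(1+\beta^3)^2\le4\beta^7$, that is, when $\beta\ge1$. For $0<\beta<1$ they are negative and satisfy $\rho+\rho^{-1}\ge4\beta^{-4}-2>2/\beta$, in agreement with (b).

We begin the proof with the unit circle. For the bouquet with $n$ loops, (2) reads
$$(1+z)\theta_G=(1+\beta z)^n+z(1+\beta/z)^n.$$
The function $(1+\beta/z)/(1+\beta z)$ is nonconstant and has modulus one on the circle. By Lemma 3, the circle lies in $\mathcal Z_\beta$ in all three cases. By the symmetry $z\mapsto1/z$, we assume from now on that $0<|z|<1$.

### 5.1 The case of $\beta\ge1$

This case needs only $r=1$ in Theorem 1. The argument is a contraction argument in the manner of Asano and Ruelle [2, 13], whose method is applied to related sums over subgraphs in [8].

*Proof of Theorem 4(a).* If $\beta=1$, a connected graph has $Z_G=(1+z)^{|E|}(1+z^{|V|-|E|})\neq0$, and $Z_G$ is multiplicative over components. So let $\beta>1$. We may assume that all degrees are at least two. Define
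$$a'(x,y)=(\xi+x)(\xi+y)+\beta(1-\xi x)(1-\xi y).$$
The weight (3) satisfies $a_{kl}=\xi^{-k-l}a'_{1-k,1-l}$. Reversing all spins therefore gives
$$Z_G(a;z,\dots,z)=z^{|V|-|E|}\,Z_G\big(a';(\xi^{d_v-2})_v\big).\tag{6}$$

We claim that $a'$ has no zero in the closed unit bidisc. Let $m(x)=(\xi+x)/(1-\xi x)$. The image $K$ of the open unit disc under $m$ is a bounded open disc containing $m(-\xi)=0$. Suppose that $a'(x,y)=0$ with $|x|,|y|\le1$, so that $m(x)m(y)=-\beta$. By convexity $m(x)/\beta\in K$, say $m(x)/\beta=m(x')$ with $|x'|<1$. Then
$$0=1+m(x')m(y)=\frac{(1+z)(1+x'y)}{(1-\xi x')(1-\xi y)},$$
which is impossible.

By compactness, there is $s>1$ such that $a'(sx,sy)$ also has no zero in the closed unit bidisc. This weight is $1$-admissible by Lemma 1(i). Since $|s^{-d_v}\xi^{d_v-2}|<1$, equation (1) and Theorem 1 show that (6) is nonzero. ∎

### 5.2 The zero-free region for $0<\beta<1$

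*Proof of the zero-free assertion in Theorem 4(b).* Let $F_\beta(z)\le0$ and put $r=|z|$. By (5), the weight (3) satisfies (L).

To check (B), let $|x|<1$ and $y=zu$ with $|u|\le1$. Then
$$a(x,zu)=(1+x)(1+zu)+\beta(z-x)(1-u).$$
This is nonzero if $u=1$. For $u\ne1$ we have the identity
$$\frac{2\,a(x,zu)}{(1+z)(1+x)(1-u)}=\frac{1+u}{1-u}+\beta\,\frac{1-x}{1+x}+(1-\beta)\,\frac{1-z}{1+z}.$$
The first term on the right has nonnegative real part, and the other two have positive real part. As $a$ is symmetric, (B) follows.

The point $(z,\dots,z)$ lies in $\mathcal D_r$. By Theorem 1 and (2), $\theta_G\ne0$. ∎

### 5.3 Density of the zeros

Let $0<|\beta|<1$. We construct zeros by gluing rooted graphs, in the spirit of Sokal's work on chromatic roots [17].

For a rooted graph $H$, write $Z_H(a;z,\dots,z)=A_0+zA_1$. Here $A_k$ is the sum over configurations with spin $k$ at the root, with the activity of the root omitted. Both are positive at $z=1$. Define rational functions of $z$ by
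$$R_H=\frac{A_1}{A_0},\qquad W_H=\Phi(R_H),\qquad\text{where }\ \Phi(R)=\frac{(1+z)(R-1)}{1+zR}.$$
If $R_H(z)=-1/z$, then $\theta_H=0$ at $z$. If $\theta_H\neq0$ at $z$, then $W_H(z)$ is finite. We use three rules.

1. Gluing rooted graphs at their roots multiplies the functions $R$.

2. Let $H^{(l)}$ be obtained by joining a new root to the old one by a path of length $l$. From (3),
$$R_{H^{(1)}}=1+\frac{\beta(1+z)(R_H-1)}{1+\beta z+(1-\beta)zR_H},\qquad\text{and hence}\qquad W_{H^{(l)}}=\beta^lW_H.\tag{7}$$

3. The rooted cycle $C_l$ of length $l$ has
$$R_{C_l}=\frac{1+\beta^l/z}{1+\beta^lz},\qquad W_{C_l}=\frac{\beta^l}{1+\beta^l}\,(z^{-1}-z).\tag{8}$$
Indeed, summing over the spin of a node of degree two merges edges with parameters $\beta'$ and $\beta''$ into one edge with parameter $\beta'\beta''$, up to the factor $1+z$.

**Lemma 4.** *Suppose that $0<|R_K(z_0)|<1<|R_H(z_0)|<\infty$, and that $\log|R_H|+c\log|R_K|$ does not vanish identically for any $c>0$. Then $z_0\in\mathcal Z_\beta$.*

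*Proof.* On a small disc about $z_0$, the quotient $-\log|R_H|/\log|R_K|$ is positive and continuous. It is nonconstant by the identity theorem for harmonic functions. So it takes a rational value $q/p$, with $p,q\ge1$, at some point $z_1$ of the disc.

The function $R=R_H^pR_K^q$ is nonconstant and $|R(z_1)|=1$. By rule 1, each power $R^n$ belongs to a rooted graph. Lemma 3 with $g=-1/z$ gives a zero in the disc. ∎

*Proof of Theorem 4(c).* Let $\operatorname{Re}z_0\ne0$. By (5) and (8), for large $l$ the number $\log|R_{C_l}(z_0)|$ is finite and has the sign of $\beta^l\cos\varphi$. This sign alternates with $l$. At $z=-\beta^l$, the function $R_{C_l}$ vanishes while $R_{C_{l+1}}$ is finite and nonzero. Hence Lemma 4 applies to these two cycles. Such points $z_0$ are dense. ∎

For $0<\beta<1$ and $\operatorname{Re}z>0$, every cycle has $|R|>1$. A graph with $|R|<1$ must then be found in another way. Let $\mathcal H$ be the smallest class of rooted graphs that contains $C_1$ and is closed under gluing and under $H\mapsto H^{(1)}$.

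**Lemma 5.** *Let $0<\beta<1$, and let $z_0$ be non-real with $|z_0|<1$. If no $\theta_G$ vanishes at $z_0$, then $0<|R_K(z_0)|<1$ for some $K\in\mathcal H$.*

*Proof.* All functions are evaluated at $z_0$, where every $W_H$ is finite. For small $L$,
$$\Phi(e^L)=L\big(1+\kappa L+O(L^2)\big),\qquad\kappa=\frac{1-z_0}{2(1+z_0)},\qquad\operatorname{Re}\kappa>0.\tag{9}$$
By (7), as $l\to\infty$,
$$R_{H^{(l)}}=1+\beta^lW_H+O(\beta^{2l}).$$
It is therefore enough to find $H\in\mathcal H$ with $\operatorname{Re}W_H<0$.

Let $\Sigma$ be the closure of $\{sW_H:\ s>0,\ H\in\mathcal H\}$, which is a closed cone. Glue $\lceil s\beta^{-l}\rceil$ copies of $H^{(l)}$ and let $l\to\infty$. The ratio $R$ of the resulting graph tends to $e^{sW_H}$. By continuity,
$$L\in\Sigma,\quad e^L\ne-1/z_0\quad\Longrightarrow\quad\Phi(e^L)\in\Sigma.\tag{10}$$

By (8), the cone $\kappa\Sigma$ contains $z_0+z_0^{-1}-2$, which is not real. Conjugating $z_0$ if necessary, we assume that its argument $\alpha_0$ lies in $(0,\pi)$. Let $\alpha$ be the largest number in $[\alpha_0,\pi]$ with $e^{i\alpha}\in\kappa\Sigma$.

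Suppose that $\alpha<\pi$, and take $L=se^{i\alpha}/\kappa$ with small $s>0$. By (9) and (10), $\kappa\Sigma$ contains a nonzero point of argument $\alpha+s\sin\alpha+O(s^2)$. This contradicts the choice of $\alpha$.

Hence $\alpha=\pi$, so $-1/\kappa\in\Sigma$. This point has negative real part, and therefore so does some $W_H$. ∎

*End of the proof of Theorem 4(b).* Let $z_0$ be non-real with $|z_0|<1$ and $F_\beta(z_0)>0$. If some $\theta_G$ vanishes at $z_0$, then $z_0\in\mathcal Z_\beta$. Otherwise take $K$ from Lemma 5 and let $H=C_1$. By (5), we have $1<|R_H(z_0)|<\infty$.

For real $z\in(0,1)$ we have $R_H>1$. On the same interval, rule 1 and (7) show by induction that $R_K\ge1$. Thus $\log|R_H|+c\log|R_K|$ is positive on $(0,1)$ for every $c>0$, and Lemma 4 gives $z_0\in\mathcal Z_\beta$.

Finally, $F_\beta$ is strictly convex in $\log\rho$ along each ray, so it has no local maximum. The points $z_0$ just considered, together with their inverses, are therefore dense in $\{F_\beta\ge0\}$. With Section 5.2, this proves (b). ∎

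## References

[1] A. A. Abouhajar, M. C. White and N. J. Young, A Schwarz lemma for a domain related to μ-synthesis, *J. Geom. Anal.* 17 (2007).

[2] T. Asano, Theorems on the partition functions of the Heisenberg ferromagnets, *J. Phys. Soc. Japan* 29 (1970).

[3] A. Barvinok, On the dependence of the zero-free region of a partition function on the external field, arXiv:2608.03687.

[4] A. Barvinok and N. Barvinok, More on zeros and approximation of the Ising partition function, *Forum Math. Sigma* 9 (2021).

[5] S. Beraha, J. Kahane and N. J. Weiss, Limits of zeroes of recursively defined polynomials, *Proc. Natl. Acad. Sci. USA* 72 (1975).

[6] M. Chertkov and V. Y. Chernyak, Loop series for discrete statistical models on graphs, *J. Stat. Mech.* (2006), P06009.

[7] W. Feng, H. Guo and Y. Yang, Fast counting and sampling for ferromagnetic two-spin systems, arXiv:2607.05248.

[8] H. Guo, C. Liao, P. Lu and C. Zhang, Zeros of Holant problems: locations and algorithms, *ACM Trans. Algorithms* 17 (2021).

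[9] H. Guo, J. Liu and P. Lu, Zeros of ferromagnetic 2-spin systems, *Proc. SODA* (2020).

[10] A. Hinkkanen, Schur products of certain polynomials, *Contemp. Math.* 211 (1997).

[11] T. D. Lee and C. N. Yang, Statistical theory of equations of state and phase transitions II, *Phys. Rev.* 87 (1952).

[12] H. Peters and G. Regts, Location of zeros for the partition function of the Ising model on bounded degree graphs, arXiv:1810.01699.

[13] D. Ruelle, Extension of the Lee–Yang circle theorem, *Phys. Rev. Lett.* 26 (1971).

[14] A. D. Scott and A. D. Sokal, The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma, *J. Stat. Phys.* 118 (2005).

[15] S. Shao and Y. Sun, Contraction: a unified perspective of correlation decay and zero-freeness of 2-spin systems, arXiv:1909.04244.

[16] J. B. Shearer, On a problem of Spencer, *Combinatorica* 5 (1985).

[17] A. D. Sokal, Chromatic roots are dense in the whole complex plane, *Combin. Probab. Comput.* 13 (2004).

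[18] Y. Watanabe and K. Fukumizu, Graph polynomials and approximation of partition functions with Loopy Belief Propagation, arXiv:0903.4527.

[19] Y. Watanabe and K. Fukumizu, New graph polynomials from the Bethe approximation of the Ising partition function, arXiv:0908.3850.

[20] D. Weitz, Counting independent sets up to the tree threshold, *Proc. STOC* (2006).
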